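# The rank threshold for pivoting in linear semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simplex method for a semidefinite program with $m$ equality constraints moves along segments consisting of matrices of small rank. Extreme points have rank at most $\sqrt{2m}$. We show that the rank needed to move between them is, in the worst case, $(2+o(1))\sqrt m$. In every solvable problem, degenerate or not, a solution can be reached exactly from any extreme point along finitely many segments of rank at most $2\sqrt m+O(m^{1/4})$, without any increase of the objective. For bounded nondegenerate problems, rank $2\sqrt m+O(1)$ gives accuracy $\varepsilon$ with a number of segments polynomial in $m$, $1/\varepsilon$ and a condition number. The corners of these monotone paths need not be extreme points, and the cost of choosing a segment is not estimated. In contrast, there are bounded nondegenerate problems in which no segment of rank at most $2\sqrt m-2$ changes the objective.

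**Keywords** Linear semidefinite programming · Simplex method · Faces of bounded rank · Degeneracy · Finite termination

## 1 Introduction

The simplex method rests on a geometric fact. In a solvable linear program with $m$ equations, an optimal vertex can be reached from any vertex along finitely many segments, each involving at most $m+1$ variables. This holds for degenerate programs too, and every pivot rule presupposes it.

Simplex-type methods for semidefinite programming were proposed by Lasserre [1], Pataki [2] and Zhadan [3]. Here the number of nonzero variables is replaced by the rank. An extreme point of rank $r$ satisfies $r(r+1)/2\le m$ [4,5]. A pivot in [3] adds one vector to the column space of the current extreme point, and so works with rank about $\sqrt{2m}$. Convergence is asserted there for quasi-regular problems, whose extreme points are all nondegenerate and of the largest possible rank.

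Along curves, rank about $\sqrt{2m}$ is enough. Larman and Rogers [6] joined exposed points of a convex body by curves in its one-skeleton. The Burer–Monteiro approach optimizes over the curved set of feasible matrices of this rank [7,8]. Straight steps generated by eigenvectors occur in column generation [9], where the working set grows, and in Frank–Wolfe methods for a single trace constraint [10]. These results do not say which rank is needed to reach a solution along feasible segments.

The aim of this paper is to determine that rank. Call a feasible segment a *pivot of rank at most $k$* if all its matrices have rank at most $k$. We prove three statements.

- For $k\le2\sqrt m-2$ there are bounded, strictly feasible, nondegenerate problems with a nonconstant objective that no pivot changes (Theorem 1). The same construction shows that the convergence theorem of [3] needs an additional assumption.
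- For $k\ge2\sqrt{m+2}+5(m+2)^{1/4}$, every solvable problem is solved exactly, from any extreme point, by finitely many pivots that do not increase the objective (Theorem 2). No nondegeneracy, genericity, strict feasibility or boundedness is assumed. This is the main result.
- For bounded nondegenerate problems and $k\ge\lfloor\sqrt{4m+13}\rfloor$, polynomially many such pivots give accuracy $\varepsilon$ (Theorem 3). After normalization, the bound depends only on $m$, $\varepsilon$ and a nondegeneracy constant.

A symmetric matrix of order $k$ has about $k^2/2$ free entries. An extreme point therefore needs at most $m$ "basic variables", and a direct jump between two extreme points may need about $4m$. Pivoting needs $(2+o(1))m$ in the worst case, against $m+1$ in linear programming.

The theorems concern the existence and length of pivot sequences. We do not give a rule that finds the pivots in polynomial time. The corners of our monotone paths need not be extreme points. They can all be made extreme if one only requires that the objective never exceed its initial value.

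Section 2 contains the definitions, and Sect. 3 the lower bound. In Sect. 4 we prove two facts about linear spaces of matrices. They are used in Sect. 5 to establish finite termination. Section 6 bounds the number of pivots in the nondegenerate case.

We write $r_\triangle=r(r+1)/2$. The space of real symmetric matrices of order $n$ is $\mathbb S^n$, with inner product $M_1\bullet M_2=\operatorname{tr}M_1M_2$. The column space of $M$ is $\mathcal R(M)$, its Frobenius norm is $\|M\|$, and the sum of its singular values is $\|M\|_*$. A semicolon stacks blocks vertically.

## 2 The problem and pivots of bounded rank

Let $C,A_1,\dots,A_m\in\mathbb S^n$, $m\ge1$, and $\mathcal A(X)=[A_1\bullet X;\dots;A_m\bullet X]$. We study the problem

$$\min\ C\bullet X,\qquad X\in\mathcal F=\{X\in\mathbb S^n:\ \mathcal A(X)=b,\ X\succeq0\}.\tag{1}$$

The matrices $A_i$ may be linearly dependent. Their span is denoted by $\mathcal L$.

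We use the following standard facts [5,11]. The minimal face of $\mathcal F$ containing $X$ is $\{Y\in\mathcal F:\mathcal R(Y)\subseteq\mathcal R(X)\}$. The point $X$ is extreme if and only if no nonzero $\Delta\in\mathbb S^n$ satisfies $\mathcal R(\Delta)\subseteq\mathcal R(X)$ and $\mathcal A(\Delta)=0$. The rank $r$ of an extreme point therefore satisfies

$$r_\triangle\le m.\tag{2}$$

If $\mathcal F$ contains a positive definite matrix and $X$ solves (1), there is a dual slack $V$ with

$$V\in C+\mathcal L,\qquad V\succeq0,\qquad VX=0.\tag{3}$$

Conversely, (3) implies that a feasible $X$ is optimal.

A point $X\in\mathcal F$ is *nondegenerate* [12] if $SX\ne0$ for every nonzero $S\in\mathcal L$. The problem is nondegenerate if all feasible points are. It suffices to check the extreme points.

**Definition 1** A *$k$-path* is a sequence $X_0,\dots,X_l\in\mathcal F$ with $\operatorname{rank}(X_{j-1}+X_j)\le k$ for all $j$. Its segments are *pivots* and the points $X_j$ are its *corners*. It is *monotone* if $C\bullet X_j\le C\bullet X_{j-1}$ for all $j$. Two feasible points of rank at most $k$ are *linked* if a $k$-path joins them.

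Being linked is an equivalence relation. The class of $X$ is denoted by $[X]$.

Suppose that (1) has a solution. Every point of a face is a convex combination of extreme points of that face plus a recession direction. Each corner can therefore be replaced by an extreme point of its minimal face with no larger objective value, and the result is again a $k$-path. Applied to a monotone path, this gives a path of extreme points on which the objective never exceeds $C\bullet X_0$.

The constant $2$ in our results comes from the identity

$$4(r_\triangle+s_\triangle)+1=(r+s+1)^2+(r-s)^2.\tag{4}$$

In particular, $r_\triangle+s_\triangle\ge(r+s)^2/4$.

## 3 Failure of pivots of small rank

Let $r\ge s\ge1$ and $n=r+s$. Write

$$X=\begin{bmatrix}P&Z\\Z^T&W\end{bmatrix},\qquad P\in\mathbb S^r,\quad W\in\mathbb S^s,$$

and let $Z_1$ consist of the first $s$ rows of $Z$. Consider the following problem with $r_\triangle+s_\triangle$ equations:

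$$\min\ (-\operatorname{tr}W),\qquad P=I_r,\quad Z_1+Z_1^T=(\operatorname{tr}W)I_s,\quad X\succeq0.\tag{5}$$

**Theorem 1** *Problem* (5) *is strictly feasible and nondegenerate, and its feasible set is bounded. It has a nonoptimal extreme point, and no pivot of rank less than $r+s$ changes its objective. Consequently, for every $m\ge2$ there is such a problem with at most $m$ equations in which no pivot of rank at most $2\sqrt m-2$ changes the objective.*

*Proof* Put $w=\operatorname{tr}W$. Since $W\succeq Z^TZ$, we have $w\ge\|Z\|^2\ge sw^2/4$. Thus $w\le4/s$ and the feasible set is bounded. For $0<w<4/s$, the choice $Z=[(w/2)I_s;0]$, $W=(w/s)I_s$ is strictly feasible. The point with $Z=0$, $W=0$ is extreme and is not optimal.

Every $S\in\mathcal L$ has the form

$$S=\begin{bmatrix}S_0&B\\B^T&-\beta I_s\end{bmatrix},\qquad B=[S_1;0],\quad S_1\in\mathbb S^s,\quad\beta=\operatorname{tr}S_1 .$$

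If $SX=0$, then $B=\beta Z$ and $B^TZ=\beta W$. For $\beta=0$ we get $B=0$, and then $S=0$. For $\beta\ne0$, the matrix $Z_1$ is symmetric with trace one. Hence $Z=[I_s/s;0]$ and $w=2/s$. But also $W=Z^TZ$, which gives $w=1/s$. This contradiction proves nondegeneracy.

Let $X,X'$ be feasible with $w\ne w'$. The symmetric part of $Z_1-Z_1'$ is definite, so $\operatorname{rank}(Z-Z')=s$. The space $\mathcal R(X+X')$ contains the columns of $[I_r;Z^T]$ and $[I_r;Z'^T]$. Its dimension is therefore $r+s$.

For the last assertion, take $r+s=\lfloor\sqrt{4m+1}\rfloor-1$ with $r-s\in\{0,1\}$ and use (4). □

A nondegenerate problem is called *quasi-regular* in [3] if the rank $r$ of each extreme point satisfies $m-r<r_\triangle\le m$. By (2), problem (5) is quasi-regular whenever $s_\triangle<r$. For example, take $r=4$ and $s=2$, so that $n=6$ and $m=13$. Every pivot of [3] then has rank at most $5$ and cannot decrease the objective. Thus Theorem 1 of [3] does not hold under its stated hypotheses alone: the linear system defining the pivot need not be solvable.

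## 4 Linear spaces of matrices

The first fact says that a subspace of codimension $q$ has a complement consisting entirely of matrices of rank at most $\sqrt{2q}$. The proof uses degeneration to a Borel-fixed subspace, a device familiar from generic initial ideals [13, Sect. 15.9].

**Proposition 1** *Let $\mathcal T\subseteq\mathbb R^{N\times r}$ be a subspace of codimension $q<(s+1)_\triangle$. There is a subspace $\mathcal Y$ of matrices of rank at most $s$ such that $\mathcal T\oplus\mathcal Y=\mathbb R^{N\times r}$.*

*Proof* Let $\mathcal K$ be the complexification of $\mathcal T^\perp$. The group $GL_N(\mathbb C)\times GL_r(\mathbb C)$ acts on matrices by $Z\mapsto gZh^T$, and hence on $q$-dimensional spaces of matrices. Borel's theorem states that a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point [14, Theorem 10.4]. So the closure of the orbit of $\mathcal K$ contains a space $\mathcal K_0$ fixed by all pairs of upper triangular matrices.

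Invariance under diagonal pairs shows that $\mathcal K_0$ is spanned by $q$ matrix units $E_{ij}$. Invariance under triangular pairs shows that the set of their positions is closed under decreasing $i$ or $j$. If it contained all pairs of positive integers with $i+j=s+2$, it would have at least $(s+1)_\triangle$ elements. It therefore misses a pair $(u+1,v+1)$ with $u+v=s$. Consequently $\mathcal K_0$ has zero intersection with

$$\mathcal N=\operatorname{span}\{E_{ij}:i>u,\ j>v\}.$$

Having zero intersection with $\mathcal N$ is a Zariski-open condition. It thus holds for $g\mathcal Kh^T$ on a nonempty Zariski-open set of pairs $(g,h)$, and this set contains a real pair.

It follows that $\mathcal T^\perp\cap(U_1\otimes U_2)=0$ for some real subspaces $U_1\subseteq\mathbb R^N$ and $U_2\subseteq\mathbb R^r$ of codimensions at most $u$ and $v$. The space $(U_1\otimes U_2)^\perp$ consists of matrices of rank at most $u+v$. Together with $\mathcal T$ it spans $\mathbb R^{N\times r}$, so we may choose $\mathcal Y$ inside it. □

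The second fact will supply a large proper face through a given extreme point.

**Proposition 2** *Every subspace $\mathcal M\subseteq\mathbb S^N$ of dimension $d\ge1$ contains a matrix whose least eigenvalue has multiplicity at most $N^2/d$.*

*Proof* Let $a$ be the minimum of this multiplicity over $\mathcal M$. Factor

$$\det(\lambda I-W)=\prod_i g_i(\lambda,W)^{a_i}$$

into distinct irreducible polynomials on $\mathbb R\times\mathcal M$, monic in $\lambda$. The discriminant of $\prod_i g_i$ with respect to $\lambda$ is a nonzero polynomial. Call $W$ generic if it does not vanish at $W$. For generic $W$, every root of $g_i(\cdot,W)$ is an eigenvalue of multiplicity exactly $a_i$.

Let $g$ be the product of the $g_i$ with $a_i\ge a$. Its degree $e$ in $\lambda$ is at most $N/a$. The least eigenvalue of $W$ is a root of $g(\cdot,W)$ for generic $W$, and by continuity for all $W\in\mathcal M$.

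Fix a generic $W$. Let $\lambda_1,\dots,\lambda_e$ be the roots of $g(\cdot,W)$, and choose one eigenvector $v_j$ for each. If $d>Ne$, there is a nonzero $D\in\mathcal M$ with $Dv_j=0$ for all $j$. Then $\lambda_j$ is an eigenvalue of $W+tD$ for every $t$. For small $t$ it is not a root of the remaining factors, so $g(\lambda_j,W+tD)=0$. This polynomial identity extends to all $t$.

Thus $g(\cdot,W+tD)$ has the same $e$ roots for all real $t$, and the least eigenvalue of $W+tD$ is bounded. This is impossible for $D\ne0$. Hence $d\le Ne\le N^2/a$. □

## 5 Finite termination

Call a subspace $H\subseteq\mathbb R^n$ *feasible* if it contains $\mathcal R(X)$ for some $X\in\mathcal F$. If $\dim H\le k$, all such points $X$ belong to one class, denoted by $[H]$. Two feasible subspaces whose sum has dimension at most $k$ have the same class. Let $\mathbb G_r$ be the Grassmannian of $r$-dimensional subspaces of $\mathbb R^n$. Its dimension is $r(n-r)$.

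**Proposition 3** *Let $r<k$, and let $T\subseteq\mathbb G_r$ be a smooth submanifold of codimension less than $(k-r)_\triangle$ consisting of feasible subspaces. Then every $H\in T$ has a neighborhood in $\mathbb G_r$ in which all feasible subspaces have the class $[H]$.*

*Proof* Represent subspaces near $H$ as graphs of linear maps $H\to H^\perp$, that is, as matrices $Z\in\mathbb R^{(n-r)\times r}$. The graphs of $Z$ and $Z'$ span a space of dimension $r+\operatorname{rank}(Z-Z')$.

Apply Proposition 1 with $s=k-r-1$ to the tangent space of $T$ at $0$. By the inverse function theorem, the addition map $T\times\mathcal Y\to\mathbb R^{(n-r)\times r}$ is a local diffeomorphism at $(0,0)$. On a small Frobenius ball about $0$ there is therefore a map $\phi$ with

$$\phi(Z)\in T,\qquad\phi(Z)-Z\in\mathcal Y,\qquad\phi(0)=0.$$

Let $Z$ be a feasible point of this ball. Obtain $Z^{(j)}$ from $Z$ by setting its first $j$ columns to zero. All members of the sequence

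$$Z,\ \phi(Z^{(0)}),\ \phi(Z^{(1)}),\ \dots,\ \phi(Z^{(r)})=0$$

are feasible. Consecutive members differ by an element of $\mathcal Y$ plus a matrix with at most one nonzero column. Their graphs span a space of dimension at most $r+s+1=k$. □

The column space of a degenerate extreme point need not lie on such a manifold. We handle this in two steps. First we show that the minimizers of all objectives outside a set of large codimension form one class. The dimension count is of the kind used for generic objectives in [8,12]. Then we show that every extreme point shares a proper face with one of these minimizers.

**Proposition 4** *Let $\mathcal F$ be bounded and $k\ge2\sqrt m+5m^{1/4}$. Then any two feasible points of rank at most $k$ are linked.*

*Proof* Fix $m$ and $k$, and use induction on $n$. The case $n\le k$ is trivial, so let $n>k$. Restricting the problem to a hyperplane, we obtain from the induction hypothesis:

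(I) *Two feasible points of rank at most $k$ with a common nonzero null vector are linked.*

Every point of rank at most $k$ is linked to an extreme point of its minimal face. It therefore suffices to link two extreme points. By (I) we may assume that their midpoint $X_0$ is positive definite. Then (2) gives $n\le2\sqrt{2m}$. Put $\gamma=k^2/4-m$. We have $\gamma\ge5m^{3/4}$, and hence

$$\gamma\ge5,\qquad n^3\le(8m)^{3/2}<\gamma^2.\tag{6}$$

We use the following facts on semialgebraic sets [15, Chap. 2]. They are preserved by projections and are finite unions of smooth semialgebraic manifolds. Closure does not change their dimension, and semialgebraic maps do not increase it. A closed semialgebraic set of codimension at least two does not disconnect a Euclidean space.

*Step 1. Exceptional objectives.* For $r<k$, partition the semialgebraic set of feasible subspaces in $\mathbb G_r$ into finitely many smooth manifolds. Let $\mathcal B_r$ be the union of those of codimension at least $(k-r)_\triangle$. Proposition 3 applies at every feasible subspace outside $\mathcal B_r$.

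Let $\mathcal D_r$ be the set of $G\in\mathbb S^n$ for which some $V\in G+\mathcal L$ vanishes on some $H\in\mathcal B_r$. For fixed $H$, the symmetric matrices vanishing on $H$ form a space of dimension $(n-r)_\triangle$. By (4),

$$\begin{aligned}\dim\mathcal D_r&\le r(n-r)-(k-r)_\triangle+(n-r)_\triangle+m\\&=n_\triangle-r_\triangle-(k-r)_\triangle+m\ \le\ n_\triangle-\gamma .\end{aligned}$$

Also $\dim\mathcal L\le n_\triangle-\gamma$. Let $\mathcal D$ be the closure of $\mathcal L\cup\bigcup_{r<k}\mathcal D_r$. It has codimension at least $\gamma$, so its complement $\mathcal O$ is open and connected.

*Step 2. Minimizers of the other objectives.* Let $G\in\mathcal O$. Since $G\notin\mathcal L$, no positive definite matrix minimizes $G\bullet X$ on $\mathcal F$. The minimizers form a convex set, so they have a common nonzero null vector. By (I), those of rank at most $k$ belong to one class. Denote it by $\chi(G)$.

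We claim that $\chi$ is locally constant. Otherwise there are $G_j\to G$ in $\mathcal O$ with $\chi(G_j)\ne\chi(G)$. Take extreme minimizers $X_j$ for $G_j$ and dual slacks $V_j$ as in (3). The slacks are bounded, because $X_0\succ0$ and

$$V_j\bullet X_0=G_j\bullet(X_0-X_j).$$

Pass to a subsequence on which the $X_j$ have a fixed rank $r<k$ and

$$X_j\to X,\qquad V_j\to V,\qquad\mathcal R(X_j)\to H\in\mathbb G_r .$$

Then $X$ is a minimizer for $G$ and $\mathcal R(X)\subseteq H$. Moreover, $V\in G+\mathcal L$ vanishes on $H$. Since $G\notin\mathcal D_r$, we have $H\notin\mathcal B_r$. Proposition 3 now gives, for large $j$,

$$\chi(G_j)=[\mathcal R(X_j)]=[H]=[X]=\chi(G),$$

a contradiction. As $\mathcal O$ is connected, $\chi$ takes a single value $\chi_*$.

*Step 3. A large proper face through any extreme point.* Let $X$ be an extreme point of rank $r$, and put $N=n-r$. We construct a feasible $X_1$ with

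$$\mathcal R(X)\subseteq\mathcal R(X_1),\qquad\operatorname{rank}X_1=n-a,\qquad1\le a\le n^2/\gamma.\tag{7}$$

This assertion is invariant under congruence. We may thus assume that $X=\operatorname{diag}(X_B,0)$ with $X_B\succ0$. After eliminating the off-diagonal block of $X_0$ by its lower right block, we may also assume that $X_0=\operatorname{diag}(X_B',I_N)$. Let

$$\mathcal M=\{W\in\mathbb S^N:\ \mathcal A(\operatorname{diag}(\Delta,W))=0\text{ for some }\Delta\in\mathbb S^r\}.$$

The difference $X_0-X$ shows that $I_N\in\mathcal M$. Since $X$ is extreme, $\Delta$ is determined by $W$. Hence

$$\dim\mathcal M\ge r_\triangle+N_\triangle-m\ge n^2/4-m>\gamma.$$

Take the matrix given by Proposition 2 and subtract its least eigenvalue times $I_N$. This yields $W\in\mathcal M$, $W\succeq0$, whose kernel has dimension $a$ with $1\le a\le n^2/\gamma$. For small $\theta>0$, the matrix $X_1=X+\theta\operatorname{diag}(\Delta,W)$ is feasible and satisfies (7).

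*Step 4. This face meets $\chi_*$.* Put $U=\mathcal R(X_1)$. Let $\mathcal E$ be the semialgebraic set of objectives having a minimizer on $\mathcal F$ with column space in $U$. We show that compression to $U$ maps $\mathcal E$ onto $\mathbb S^{n-a}$.

Take any $G_U\in\mathbb S^{n-a}$. The problem restricted to $U$ has a bounded feasible set and is strictly feasible. It has a minimizer $Z$ for $G_U$, and (3) gives

$$G_U=S|_U+V_U,\qquad S\in\mathcal L,\quad V_U\succeq0,\quad V_UZ=0.$$

Extend $V_U$ by zero to a matrix $V\in\mathbb S^n$. Then $S+V$ has compression $G_U$, and $Z$ is a minimizer for $S+V$ on all of $\mathcal F$.

By (6) and (7), it follows that

$$\dim\mathcal E\ge(n-a)_\triangle\ge n_\triangle-an>n_\triangle-\gamma .$$

So $\mathcal E$ meets $\mathcal O$, and some extreme point of class $\chi_*$ has its column space in $U$. Since $U\ne\mathbb R^n$, statement (I) gives $[X]=\chi_*$. Thus all extreme points belong to one class. □

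Proposition 4 makes no regularity assumption. It therefore applies to every level set of the objective, and this yields monotonicity.

**Theorem 2** *Let $k\ge2\sqrt{m+2}+5(m+2)^{1/4}$. In any problem* (1)*, let $X,Y$ be feasible points of rank at most $k$ with $C\bullet X\ge C\bullet Y$. Then there is a monotone $k$-path from $X$ to $Y$. In particular, if* (1) *has a solution, every extreme point is joined to an optimal extreme point by a monotone $k$-path.*

*Proof* Let $R=\max\{\operatorname{tr}X,\operatorname{tr}Y\}$. Let $\tilde{\mathcal F}$ consist of the positive semidefinite matrices of order $n+1$ and trace $R$ whose leading $n\times n$ block lies in $\mathcal F$. This set is bounded and is defined by $m+1$ equations. Write $X=QQ^T$ with $k$ columns and append to $Q$ a row of suitable length. This lifts $X$ to a point of $\tilde{\mathcal F}$ of rank at most $k$. Lift $Y$ in the same way, and evaluate the objective on the leading block.

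By Proposition 4, a $k$-path in $\tilde{\mathcal F}$ joins the two lifts. Follow it until the objective first equals $C\bullet Y$. Keep only the closures of the portions on which the objective is below all its earlier values. Since the objective is piecewise linear along the path, these are finitely many decreasing segments.

Each remaining gap, including those at the two ends, lies between two points of rank at most $k$ with equal objective values. Their level set is bounded and is defined by $m+2$ equations. Proposition 4 fills the gap with a $k$-path in that level set. The resulting path is monotone. Taking leading blocks preserves the objective and does not increase ranks, so we obtain the required path in $\mathcal F$.

For the last assertion, the optimal face contains an extreme point, and all extreme points have rank at most $k$ by (2). □

## 6 Number of pivots in the nondegenerate case

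Let $\mathcal F$ be bounded and the problem nondegenerate. Normalize the data so that $\operatorname{tr}X\le1$ on $\mathcal F$, $\|C\|\le1$, and the $A_i$ are orthonormal. By compactness there is $\sigma\in(0,1]$ with

$$\|SX\|\ge\sigma\|S\|,\qquad S\in\mathcal L,\quad X\in\mathcal F.\tag{8}$$

For example, the Max-Cut constraints $X_{ii}=1/n$ allow $\sigma=1/n$. Fix $\varepsilon\in(0,1]$ and put

$$M_0=\frac{4m}{\sigma\varepsilon},\qquad\eta=\frac1{8M_0},\qquad f(X)=C\bullet X-\eta\|X\|^2 .$$

The letter $c$ denotes absolute constants, not always the same.

The path is built in stages, each of which decreases $f$ by a fixed amount. A stage starts at a point $\bar X\in\mathcal F$ of rank $\bar r$, with $\bar r_\triangle\le m+1$, whose objective value exceeds the optimum by more than $\varepsilon$. Note that $\bar r\le m$. We first need a descent direction of the type used in [7,8].

**Proposition 5** *There are a unit vector $h$, a matrix $K$ and a number $t\ge0$, with $\|K\|+t\le M_0$, such that $D=K\bar X+\bar XK^T+thh^T$ satisfies $\mathcal A(D)=0$ and $C\bullet D=-1$.*

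*Proof* By (8), the map $K\mapsto\mathcal A(K\bar X+\bar XK^T)$ has a right inverse of norm at most $1/(2\sigma)$. Choose $V\in C+\mathcal L$ minimizing $\|V\bar X\|$.

If $\|V\bar X\|\ge1/M_0$, take $t=0$ and $K=-V\bar X/(2\|V\bar X\|^2)$. The normal equations give $\mathcal A(D)=0$, and then $C\bullet D=V\bullet D=-1$.

Otherwise $|V\bullet\bar X|\le m/M_0\le\varepsilon/4$. An optimal $X_*$ then satisfies $V\bullet X_*\le-3\varepsilon/4$. So some unit vector $h$ has $h^TVh\le-3\varepsilon/4$. Take $t=1$, and choose $K$ with $\|K\|\le1/(2\sigma)$ so that $\mathcal A(D)=0$. Then

$$C\bullet D=V\bullet D\le-3\varepsilon/4+1/(\sigma M_0)\le-\varepsilon/2,$$

and it remains to rescale. □

Put $C'=C-2\eta\bar X$ and $\mathcal A^+(X)=[\mathcal A(X);C\bullet X;C'\bullet X]$. Since $\|D\|\le2M_0$, we have $C'\bullet D\le-1/2$. Hence every $e\in\mathbb R^{m+2}$ can be written as

$$e=\mathcal A^+(K\bar X+\bar XK^T+thh^T)+[0;\tau_1;\tau_2],\qquad t,\tau_1,\tau_2\ge0,\tag{9}$$

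with $\|K\|+t+\tau_1+\tau_2\le cM_0^2\|e\|$. Indeed, match the first $m$ components using the right inverse, add $(6\|e\|/\sigma)D$, and complete the last two components with $\tau_1,\tau_2$.

We now describe one pivot of the stage. Set

$$M=c_0M_0^3,\qquad\kappa=c_1M^4,\qquad\delta=\frac1{c_2M^2},\qquad\delta_1=\frac{\delta}{100M},$$

where the absolute constants $c_0,c_1,c_2$ are chosen sufficiently large, in this order. In particular $\kappa\delta^2\le1/10$. The current feasible point has the form

$$X=P_0+t_0hh^T,\qquad P_0\succeq0,\quad t_0\ge0,\quad\rho=\operatorname{rank}P_0\le\bar r,\quad\|P_0-\bar X\|\le6m\delta.\tag{10}$$

Initially $P_0=\bar X$ and $t_0=0$.

Let $H=\mathcal R(P_0)$, with orthogonal projector $\Pi$. Consider variables $z=(\Delta,Y,t,\tau_1,\tau_2)$, where $\Delta=\Pi\Delta\Pi$ is symmetric and $Y=(I-\Pi)Y\Pi$. Put $P=P_0+\Delta$ and

$$X(z)=(I+Y)P(I+Y)^T+(t_0+t)hh^T,\qquad\Psi(z)=\mathcal A^+(X(z)-X)+[0;\tau_1;\tau_2].$$

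Singularity of $P$ always refers to its restriction to $H$. Call $z$ *admissible* if $P\succeq0$ and $t,\tau_1,\tau_2\ge0$. Call it a *solution* if also $\Psi(z)=0$. A solution gives a pivot from $X$ to $X(z)$ of rank at most $\rho+\operatorname{rank}Y+1$. Neither $C\bullet X$ nor $C'\bullet X$ increases along it.

Define

$$p(z)=(\Delta+t\,\Pi hh^T\Pi,\ \tau_2),\qquad N(z)=\|Y\|_*+|t|+|\tau_1|,\qquad|z|=\|p(z)\|+N(z).$$

The first component of $p(z)$ equals $\Pi(X(z)-X)\Pi$. The nonlinear part of $X(z)$ is $Y\Delta+\Delta Y^T+YP_0Y^T+Y\Delta Y^T$. Therefore

$$\|\Psi(\theta z)-\theta\Psi(z)\|\le c\,\theta(1-\theta)\,\delta N(z),\qquad|z|\le\delta,\quad0\le\theta\le1.\tag{11}$$

The next assertion is an error bound of Robinson's type [16].

**Proposition 6** *For every admissible $z$ with $|z|\le\delta$ there is a solution $z'$ with $|z'-z|\le M\|\Psi(z)\|$, $\operatorname{rank}P'=\operatorname{rank}P$ and $\tau_2'\ge\tau_2$.*

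*Proof* Put $\hat P=(I+Y)P(I+Y)^T$ and write $e=-\Psi(z)$ in the form (9). Replace $\hat P$ by $(I+K)\hat P(I+K)^T$, and add the three scalars from (9) to $t,\tau_1,\tau_2$. The new residual has norm at most $c(\|\hat P-\bar X\|+\|K\|)\|K\|$.

Repeat this operation. The initial residual is at most $c\delta$. As long as the residuals halve, $\|\hat P-\bar X\|+\|K\|\le cM_0^2\delta$. Each step therefore multiplies the residual by at most $cM_0^4\delta\le1/2$. The product of the factors $I+K$ converges to $I+K_\infty$, with $\|K_\infty\|\le cM_0^2\|\Psi(z)\|$. The total increments of the scalars obey the same bound.

The matrix $Q=\Pi(I+K_\infty)(I+Y)\Pi$ is invertible on $H$. Define $Y'$ by $(I+K_\infty)(I+Y)\Pi=(I+Y')Q$, and put $P'=QPQ^T$. Then $\|P'-P\|+\|Y'-Y\|\le c\|K_\infty\|$. Passing to the norm $|\cdot|$ costs a factor of at most $cm$. □

We call $z'$ the *correction* of $z$. A correction generally increases the rank of $Y$. To obtain a solution with $Y$ of small rank, we combine the perturbation argument of [5] with concave terms that pay for the correction.

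**Proposition 7** *There is a solution $z$ with $|z|\le\delta$ such that $s=\operatorname{rank}Y$ satisfies $\rho_\triangle+s_\triangle\le m+3$, and either $P$ is singular or $\|p(z)\|\ge\delta_1/2$.*

*Proof* Call a solution with $|z|\le\delta$ *terminal* if $P$ is singular or $\|p\|\ge\delta_1$. Correcting the point whose only nonzero variable is $\tau_2=\delta_1$ gives a terminal solution with $N\le M\delta_1$. So the minimum $y$ of $N$ over terminal solutions exists, and $y\le M\delta_1=\delta/100$. If $y=0$, a minimizer has $Y=0$ and we are done.

Let $y>0$. Put

$$\Phi_0=N-\frac{\|Y\|^2}{20y}-\kappa y\|p\|^2,\qquad\Phi=\Phi_0+4y\pi,$$

where $\pi=0$ if $P$ is singular, and $\pi=\max\{0,1-\|p\|/\delta_1\}$ otherwise. The function $\Phi$ is lower semicontinuous. Let $z$ minimize it over the solutions with $|z|\le\delta$ and $N\le10y$. On this set $\Phi\ge N/2-y/10+4y\pi$, and the minimum is at most $y$. Hence $N(z)\le2.2y$ and $\pi(z)<1/2$. This gives the required alternative.

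Next we show that $\|p(z)\|\le\delta/2$. Otherwise put $\theta=2\delta_1/\|p(z)\|\le1/25$. By (11), correction moves $\theta z$ by at most $\theta N(z)\le\delta_1$. The result is terminal and has $N\le2\theta N(z)<y$, which is impossible. Thus both inequalities $|z|\le\delta$ and $N\le10y$ are strict at $z$.

Near $z$, the function $\Phi_0$ is $3$-Lipschitz and $4y\|p\|/\delta_1$ is $4M$-Lipschitz. A correction preserves singularity or nonsingularity of $P$. For admissible points near $z$, it therefore increases $\Phi$ by at most $7M^2\|\Psi\|$.

Suppose that $\rho_\triangle+s_\triangle>m+3$. Let $Y=U_1\Sigma U_2^T$ be a singular value decomposition with $\Sigma\succ0$ of order $s$. Consider directions

$$w=(\dot\Delta,\dot Y,0,0,0),\qquad\dot Y=U_1\Lambda U_2^T,\quad\Lambda\in\mathbb S^s .$$

They form a space of dimension $\rho_\triangle+s_\triangle$. Choose $w\ne0$ satisfying the $m+2$ equations $\Psi'(z)w=0$ and one more equation:

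- $\langle p(z),p(w)\rangle=0$ if $P$ is nonsingular;
- $\nu^T\dot\Delta\nu=0$ if $P$ is singular, where $0\ne\nu\in H$ and $P\nu=0$.

For small $\mu$, the function $N$ is affine along $z_\mu=z+\mu w$. Replacing $w$ by $-w$ if necessary, we obtain for small $\mu>0$

$$\Phi_0(z_\mu)\le\Phi_0(z)-\mu^2E,\qquad E=\frac{\|\dot Y\|^2}{20y}+\kappa y\|\dot\Delta\|^2>0 .$$

Since $\Psi$ is affine in $\Delta$, the choice of $\kappa$ and $\delta$ gives

$$\|\Psi(z_\mu)\|\le c\mu^2\big(\|\dot Y\|^2+\|\dot Y\|\|\dot\Delta\|\big)\le c\mu^2\big(y+\kappa^{-1/2}\big)E\le\frac{\mu^2E}{14M^2}.\tag{12}$$

If $P$ is nonsingular, then $z_\mu$ is admissible and $\pi(z_\mu)\le\pi(z)$. By (12), its correction has $\Phi\le\Phi(z)-\mu^2E/2$. This contradicts minimality.

If $P$ is singular, then $z$ is terminal, so $N(z)\ge y$. For small $\mu$, the value $N_\mu=N(z_\mu)$ lies in $[0.9y,3y]$. Let $\theta\le1$ be the largest number for which $\theta z_\mu$ is admissible. The corresponding matrix $P$ is singular, because $\nu^T(P+\mu\dot\Delta)\nu=0$. Also $\theta\to1$ as $\mu\to0$, because $P_0\succ0$ on $H$. We have

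$$\Phi_0(\theta z_\mu)-\Phi_0(z_\mu)\le-(1-\theta)\Big(N_\mu-\frac{N_\mu^2}{10y}-\frac y5\Big)\le-\frac{(1-\theta)N_\mu}3 .$$

By (11) and (12), correcting $\theta z_\mu$ costs at most

$$\mu^2E/2+7M^2c\,\delta(1-\theta)N_\mu\le\mu^2E/2+(1-\theta)N_\mu/3 .$$

The corrected point has $\pi=0$, so it again has $\Phi\le\Phi(z)-\mu^2E/2$. This contradiction completes the proof. □

**Theorem 3** *Suppose that $\operatorname{tr}X\le1$ on $\mathcal F$, $\|C\|\le1$, and* (8) *holds. Let $k\ge\lfloor\sqrt{4m+13}\rfloor$ and $0<\varepsilon\le1$. From every extreme point there is a monotone $k$-path with at most $c\,(m/(\sigma\varepsilon))^{20}$ pivots to an extreme point whose objective value is within $\varepsilon$ of the optimum. The constant $c$ is absolute.*

*Proof* In each stage, perform the pivot of Proposition 7. By (4), its rank is at most $\rho+s+1\le\sqrt{4m+13}$. If $P$ is singular, repeat with $(I+Y)P(I+Y)^T$ as the new $P_0$. This lowers $\rho$ and changes $P_0$ by at most $3\delta$. Hence (10) remains valid, and after at most $m+1$ pivots we obtain one with $\|p(z)\|\ge\delta_1/2$.

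For this pivot, either $\tau_2\ge\delta_1/4$, or one of its endpoints is at distance at least $\delta_1/8$ from $\bar X$. Every corner $X'$ of the stage satisfies $C'\bullet(X'-\bar X)\le0$ and

$$f(X')-f(\bar X)=C'\bullet(X'-\bar X)-\eta\|X'-\bar X\|^2 .$$

So some corner $X'$ has $f(X')\le f(\bar X)-\eta\delta_1^2/64$. Cut the path there.

The concave function $f$ attains its minimum on the set

$$\{Z\in\mathcal F:\ \mathcal R(Z)\subseteq\mathcal R(X'),\ C\bullet Z=C\bullet X'\}$$

at an extreme point of that set. Move there by one pivot. By (2), the rank $\bar r$ of the new point satisfies $\bar r_\triangle\le m+1$, so it can start the next stage.

Since $-2\le f\le1$ on $\mathcal F$, accuracy $\varepsilon$ is reached after at most $192/(\eta\delta_1^2)\le cM_0^{19}$ stages. Each has at most $m+2\le M_0$ pivots. A last pivot inside the minimal face leads to an extreme point without increasing the objective. □

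The proof gives more for quasi-regular problems with a bounded feasible set. Let $r$ be the common rank of their extreme points. All feasible points have rank at least $r$, so $\rho\in\{r-1,r\}$ in (10). Proposition 7 then gives $s_\triangle\le2r+2$. Thus Theorem 3 holds for these problems with $k=\lfloor r+1+2\sqrt{r+1}\rfloor$. Problem (5), with the largest $s$ such that $s_\triangle<r$, requires rank $r+\sqrt{2r}-O(1)$. For this class, the number of vectors that must be added to the column space in the worst case is therefore of order $\sqrt r$, that is, of order $m^{1/4}$.

## 7 Conclusion

We have shown that $(2+o(1))\sqrt m$ is the worst-case rank needed for pivoting in semidefinite programming. Below the threshold, the objective can be constant along every pivot, even in a nondegenerate problem. Above it, every solvable problem admits a finite monotone path to an exact solution. For bounded nondegenerate problems, the threshold for approximate solution is determined up to an additive constant, and the number of pivots is polynomial in $m$, $1/\sigma$ and $1/\varepsilon$.

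Three questions remain open. Theorem 2 gives no bound on the length of the path, and we do not know whether a bound depending only on $m$ exists at this rank. We do not know whether the path can be monotone with all corners extreme. Finally, the pivot of Proposition 7 is defined by a nonconvex minimization, and a practical method would need a cheaper rule.

## References

1. Lasserre, J.B.: Linear programming with positive semi-definite matrices. Math. Probl. Eng. **2**, 499–522 (1996)
2. Pataki, G.: Cone-LP's and semidefinite programs: geometry and a simplex-type method. In: Integer Programming and Combinatorial Optimization. Lect. Notes Comput. Sci. **1084**, 162–174 (1996)
3. Zhadan, V.: Two-phase simplex method for linear semidefinite optimization. Optim. Lett. **13**, 1969–1984 (2019)
4. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
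5. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
6. Larman, D.G., Rogers, C.A.: Paths in the one-skeleton of a convex body. Mathematika **17**, 293–314 (1970)
7. Burer, S., Monteiro, R.D.C.: Local minima and convergence in low-rank semidefinite programming. Math. Program. **103**, 427–444 (2005)
8. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Commun. Pure Appl. Math. **73**, 581–608 (2020)
9. Ahmadi, A.A., Dash, S., Hall, G.: Optimization over structured subsets of positive semidefinite matrices via column generation. arXiv:1512.05402 (2015)
10. Garber, D.: Linear convergence of a Frank–Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569 (2026)
11. Wolkowicz, H., Saigal, R., Vandenberghe, L. (eds.): Handbook of Semidefinite Programming. Kluwer, Dordrecht (2000)
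12. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
13. Eisenbud, D.: Commutative Algebra with a View Toward Algebraic Geometry. Springer, New York (1995)
14. Borel, A.: Linear Algebraic Groups, 2nd edn. Springer, New York (1991)
15. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
16. Robinson, S.M.: Stability theory for systems of inequalities. Part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
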